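\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Alg}{\ensuremath{\mathcal{A}_{\mathsf{Abs}}}}
\newcommand{\Splice}{\textsc{Splice}}
\newcommand{\Link}{\textsc{Link}}

\title{Hamiltonian Cycles in Random Graphs of Polynomial Degree\\
in $O(\log\log^* n)$ Distributed Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Turau showed that a Hamiltonian cycle of the random graph $G(n,p)$ can be
found w.h.p.\ in $O(\log n)$ synchronous rounds if
$p\ge(\log n)^{3/2}/\sqrt n$. We present a distributed algorithm that needs
only $O(\log\log^* n)$ rounds for $p\ge n^{-1+\varepsilon}$, for every fixed
$\varepsilon>0$. More generally, if $\log(np)=\omega(\sqrt{\log n})$ it finds
a Hamiltonian cycle w.h.p.\ in $2^{O(\log n/\log(np))}\log\log^* n$ rounds.
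In this range it also improves on the $2^{O(\sqrt{\log n})}$ rounds of
Ghaffari and Li. For $p\ge C\log n/\sqrt n$, with $C$ a large constant, a
second algorithm needs $O(1)$ rounds. Both use messages of $O(\log n)$ bits
and store $O(\log n)$ bits per incident link. We also prove a lower bound of
$\log n/(3\log(np))-2$ rounds for $np\to\infty$.
\end{abstract}

\section{Introduction}

The random graph $G(n,p)$ has $n$ nodes, and each pair of nodes is an edge
independently with probability $p$. It is Hamiltonian with high probability
(w.h.p.) as soon as $np-\ln n-\ln\ln n\to\infty$ \cite{KS}. We consider the
situation where this graph is itself the communication network, and each node
has to learn its successor and predecessor on a Hamiltonian cycle. With
unbounded messages this takes time proportional to the diameter, which is
constant if $np\ge n^{\varepsilon}$. The question is how close to this one can
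get in the CONGEST model, where messages have $O(\log n)$ bits.

Two results form the state of the art. Turau \cite{Turau} gave an algorithm
with $O(\log n)$ rounds for $p\ge(\log n)^{3/2}/\sqrt n$, and expected this
running time to be difficult to attain for $p=o(1/\sqrt n)$. Ghaffari and Li
\cite{GL} cover all $p\ge C\log n/n$, but need $2^{O(\sqrt{\log n})}$ rounds.
Our main result is Algorithm \Alg.

\begin{theorem}\label{thm:main}
Let $\log(np)=\omega(\sqrt{\log n})$. With probability $1-O(n^{-2})$,
Algorithm \Alg{} finds a Hamiltonian cycle of $G(n,p)$ in
\[
  2^{O(\log n/\log(np))}\cdot\log\log^* n
\]
rounds. It uses messages of $O(\log n)$ bits, and each node stores
$O(\log n)$ bits per incident link. In particular, the number of rounds is
$O(\log\log^* n)$ if $np\ge n^{\varepsilon}$ for a fixed $\varepsilon>0$, and
it is $O(\log n)$ if $np\ge n^{50/\log\log n}$.
\end{theorem}

The bound is $2^{o(\sqrt{\log n})}$ in the whole range of the theorem. For
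$np\le2^{O(\sqrt{\log n})}$ we do not improve on \cite{GL}. In the range
treated by Turau, and slightly below it, a separate short argument gives
constant time.

\begin{theorem}\label{thm:dense}
There is a constant $C$ such that for $p\ge C\log n/\sqrt n$ a Hamiltonian
cycle of $G(n,p)$ can be found in $O(1)$ rounds, with the same bounds on
success probability, message size and storage as in Theorem~\ref{thm:main}.
\end{theorem}

Constant time is impossible unless $np=n^{\Omega(1)}$.

\begin{theorem}\label{thm:lower}
Let $np\to\infty$. An algorithm that runs for at most
$\log n/(3\log(np))-2$ rounds finds a Hamiltonian cycle of $G(n,p)$ with
probability $o(1)$, even with unbounded messages and shared randomness.
\end{theorem}

Turau's algorithm stores $O(\log n)$ bits per node, whereas ours store that
much per link. Lemma~\ref{lem:memory} gives variants of both our algorithms
in which a node keeps only $O(\log n)$ bits from one round to the next. These
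variants are non-uniform, and the scratch space used within a round is not
bounded.

\subsection{Related Work}

The first distributed algorithm for the problem is due to Levy et al.\
\cite{LLP} and requires $p=\omega(\sqrt{\log n}/n^{1/4})$. Chatterjee et al.\
\cite{CFPP} need $\tilde O(n^\delta)$ rounds for $p=c\ln n/n^\delta$. They
split the nodes into blocks, as we do for Theorem~\ref{thm:dense}. Rybicki et
al.\ \cite{RVZ} recently transferred Turau's result to anonymous networks,
with the same range of $p$ and the same running time. Ghaffari and Li
\cite{GL} simulate a PRAM algorithm with polylogarithmic running time, so
faster routing alone would give only a polylogarithmic bound. MacKenzie and
Stout \cite{MS} achieve $O(\log^* n)$ expected time for dense random graphs
on a CRCW PRAM. The closest predecessor of Theorem~\ref{thm:lower} is the
$\Omega(\log n/\log\log n)$ bound of Flin et al.\ \cite{FGHKN} for perfect
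matchings in sparse random bipartite graphs.

Algorithm \Alg{} builds on several known ideas. Its outline is the absorbing
method of R\"odl, Ruci\'nski and Szemer\'edi \cite{RRS}, in the form used for
random graphs in \cite{KO,NS}. The absorber for a single node is that of
Montgomery \cite{Mont}. Procedure \Splice{} is a layered version of the
recursive embedding of Ghaffari and Li \cite{GL}, which refines that of
Ghaffari, Kuhn and Su \cite{GKS}. Conflicts are resolved with a rapidly
growing number of trials, as in \cite{SW}, and this is accelerated by graph
exponentiation \cite{LW}. The new step is to arrange the embedding so that
the routes are independent paths with an explicit product distribution
(Lemma~\ref{lem:splice}). This allows us to join many prescribed pairs, a
linear number if $np\ge n^\varepsilon$, by short \emph{node-disjoint} paths
(Lemma~\ref{lem:link}).

\section{Computational Model and Assumptions}

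We work in the synchronous CONGEST model. A \emph{word} consists of
$O(\log n)$ bits. In each round a node reads the messages sent to it in the
previous round, computes, and sends $O(1)$ words to each neighbor. Local
computation is free and may use private randomness. Nodes have unique
one-word identifiers that are fixed before the edges are drawn. As in
\cite{Turau} there is a distinguished node $v_0$. In
Sections~\ref{sec:formal} and~\ref{sec:analysis} the nodes know $n$ and $p$.
This assumption is removed in Section~\ref{sec:proof}.

We write $\log$ for $\log_2$ and assume that $n$ is large. An event holds
\emph{with overwhelming probability} (w.o.p.) if it fails with probability
$n^{-\omega(1)}$. All such bounds below are uniform, so polynomially many of
these events also hold simultaneously w.o.p. We use the parameters
\[
 d=\lfloor np\rfloor,\quad
 h=\Big\lceil\frac{8\log n}{\log d}\Big\rceil,\quad
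 k=2^h,\quad S=8k,\quad D=\lceil d^{1/4}\rceil,\quad
 \gamma=\lceil\log n\rceil,\quad q=\frac p\gamma .
\]
We have $8\le h\le9\log n/\log d$. The assumption
$\log d=\omega(\sqrt{\log n})$ gives
\begin{equation}\label{eq:par}
 h=o(\sqrt{\log n}),\qquad 256\le k=d^{o(1)},\qquad
 \log n=d^{o(1)},\qquad nq=d^{1-o(1)}.
\end{equation}
If $np\ge n^\varepsilon$, then $h$ and $k$ are bounded by constants.

\section{Informal Description of Algorithm \Alg}

Growing a cycle by a constant factor per step takes logarithmic time. So does
identifying the cycles of a cycle cover by pointer jumping. Algorithm \Alg{}
avoids both. It splits the nodes into pieces, numbers the pieces, and joins
each piece to the one with the next number. The result is a single cycle by
construction.

The joining is done by Procedure \Link, which connects prescribed pairs of
nodes by disjoint paths of length $k$. It first calls Procedure \Splice{} to
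obtain $O(\log n)$ candidate paths for each pair. \Splice{} gives each node an
address with $h$ digits and starts from single edges. In each of $h$ stages
it concatenates paths two at a time, so that the addresses of the two ends
agree in one more digit. \Link{} then selects one candidate per pair. The
selection has $O(\log^* n)$ iterations, which can be simulated with
$O(\log\log^* n)$ further calls of \Splice.

The paths that join the pieces run through a reserved set $R$, and they miss
most of it. Phase~1 therefore builds a path that can take up any subset of
$R$ by local changes. Phase~2 covers all other nodes by short paths. The
final phase joins the pieces and absorbs the rest of $R$.

\section{Formal Description}\label{sec:formal}

Each step is allotted a fixed number of rounds. If a node cannot carry out an
instruction, the algorithm fails.

\subsection{Pre-processing}

The edges are distributed over graphs $G_0,\dots,G_{\gamma-1}$, called
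\emph{copies}. For each edge, the endpoint with the larger identifier draws
$i\in\{0,\dots,\gamma-1\}$ uniformly. It forms a set $I$ that contains $i$
and contains each other index independently with probability $q$. If
$\min I<i$, it replaces $I$ by $\emptyset$. It sends $I$ to the other
endpoint, and the edge belongs to $G_j$ for $j\in I$. A copy is \emph{fresh}
if no earlier step has used it.

Next a BFS tree of $G_0$ with root $v_0$ is built. To \emph{enumerate} a set
$X$ means to give its nodes the numbers $0,\dots,|X|-1$ and to announce
$|X|$. This is done by summing counts up the tree and passing offsets down.
All node sets of prescribed sizes are chosen by enumeration.

\subsection{Procedure \Splice}

An integer $m$ is \emph{admissible} if $n/(2k^6)\le m\le n/(32k^2)$. For such
$m$ let
\[
 \sigma(m)=(k-1)Sm\le n/4,\qquad b=\lceil m^{1/h}\rceil .
\]
The numbers $0,\dots,m-1$ are called \emph{addresses}. The \emph{class} of
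an address $z$ at level $j$ is the set $P_j(z)$ of all addresses congruent to
$z$ modulo $b^j$. Thus $P_0(z)$ contains all addresses and $P_h(z)=\{z\}$.
For a positive integer $a$, let $\lambda(a)$ be the exponent of $2$ in $a$
and let $\nu(a)$ be the number of ones in its binary expansion. Put
$\nu(0)=0$.

The input of \Splice{} consists of an admissible $m$ and the following data.
\begin{itemize}
\item Distinct \emph{targets} $y_0,\dots,y_{m-1}$. Node $y_z$ knows its
address $z$.
\item A multiset of \emph{requests} $(x,z)$, each known to its \emph{source}
$x$. Each source and each address occurs in at most $D$ requests.
\item A \emph{workspace} $W$ of $\sigma(m)$ nodes that contains no source and
no target.
\end{itemize}
The workspace is split into \emph{layers} $W_1,\dots,W_{k-1}$. In each layer
every address is given to exactly $S$ nodes. The sources form layer $W_0$ and
the targets form layer $W_k$. These two layers may intersect.

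The procedure maintains paths called \emph{threads}. A source starts one
thread with address $z$ for each of its requests $(x,z)$. A node of $W_a$,
$1\le a<k$, starts $4^{\nu(a)}D$ threads with its own address. A thread is
named by its start node and a serial number.

A node of $W_a$ draws for each of its threads an independent uniform number
from $\{1,\dots,|W_{a+1}|\}$. By a uniformly random injection it maps the
distinct numbers drawn to its neighbors in $W_{a+1}$ in a fresh copy. This
determines the first edge of each thread. Initially all threads are
\emph{live}. The following steps are executed in stages $j=0,\dots,h-1$.
\begin{enumerate}
\item The live threads have length $2^j$ and start in the layers $W_a$ with
$2^j\mid a$. Those with $2^{j+1}\mid a$ are \emph{seekers}, the others are
\emph{spares}.
\item Each seeker carries its name and address to its last node. Each spare
carries the address of its last node back to its start node.
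\item Each node $w$ at which seekers end does the following for every class
$Q$ of level $j+1$. It lists the seekers that end at $w$ and have their
address in $Q$. It also lists its own spares whose last node has its address
in $Q$. Both lists are sorted by name, and the $i$-th spare is appended to
the $i$-th seeker.
\item The extended seekers remain live. Unused spares are dropped.
\end{enumerate}
At the end, the thread of a request $(x,z)$ has the form
$x,w_1,\dots,w_{k-1},y_z$ with $w_a\in W_a$. We call it the \emph{route} of
the request. It is a cycle if $x=y_z$ and a path otherwise. Its name and
address are forwarded to all its nodes.

\subsection{Procedure \Link}

The input is an admissible $m$, pairs $(x_z,y_z)$ for $0\le z<m$, and a
workspace $W$ of $\sigma(m)$ nodes that avoids all pairs. The $x_z$ are
distinct, the $y_z$ are distinct, and both nodes of a pair know $z$. Let
\[
 \tau=\lceil3\log n\rceil,\qquad \tau_1=1,\qquad
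 \tau_{i+1}=\min(2^{\tau_i},\tau).
\]
Let $r$ be the first index with $\tau_r=\tau$ and let
$t=\tau_1+\dots+\tau_r$. Then $r=O(\log^* n)$ and $t\le3\tau\le D$.

\Link{} calls \Splice{} with $t$ requests $(x_z,z)$ for each $z$. The routes
are the \emph{candidates} of $z$. They are divided by serial number into
batches of sizes $\tau_1,\dots,\tau_r$. Initially all addresses are
\emph{active}. The following rule is applied for $i=1,\dots,r$.

\begin{quote}
\emph{Selection rule.} Each active address tries the candidates of its batch
$i$. A candidate of $z$ is \emph{free} if none of its inner nodes lies on a
route fixed in an earlier iteration, or on a candidate tried in this
iteration by an address $z'<z$. If $z$ has a free candidate, it fixes the
first one and becomes inactive.
\end{quote}

The output consists of the fixed routes. If $k\ge r$, the iterations are
executed one after the other by messages along the candidates. If $k<r$, they
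are simulated as follows. Two addresses are adjacent in the \emph{conflict
graph} if they have candidates with a common inner node.
\begin{enumerate}
\item Whenever $w\in W$ lies on candidate $c$ of $z$ and on candidate $c'$ of
$z'\ne z$, it sends the tuple $(z,c,z',c')$ to $x_z$. The tuples received by
$x_z$ form the \emph{record} of $z$.
\item For $s=0,\dots,\lceil\log(r+1)\rceil-1$: node $x_z$ knows the records
of all addresses at distance less than $2^s$ from $z$ in the conflict graph.
It sends them to every $x_{z'}$ with $z'$ at distance at most $2^s$ from $z$.
\item Node $x_z$ computes locally which candidate $z$ fixes, and announces
this along the candidate.
\end{enumerate}
Step~1 and each repetition of step~2 use one call of \Splice, with one
request for each tuple to be delivered. The targets are the nodes $x_z$. The
workspace is a set of $\sigma(m)$ nodes outside $W\cup\{x_0,\dots,x_{m-1}\}$.
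These nodes only relay tuples, so they may have any other role in the
algorithm.

\subsection{Phase 1}

Let
\[
 m_0=\lfloor n/k^6\rfloor,\qquad \rho=\sigma(m_0)\le8n/k^4,\qquad
 \kappa=k/2,\qquad m_1=\rho\kappa-1\le4n/k^3.
\]
Since $k\ge256$, the numbers $m_0,\rho,m_1$ are admissible. Choose disjoint
sets $R=\{u_0,\dots,u_{\rho-1}\}$, $X_1$, $X_2$, $X_3$ with
$|X_1|=|X_2|=\sigma(\rho)\le64n/k^2$ and $|X_3|=\sigma(m_1)\le32n/k$.
Together they have at most $n/4$ nodes.
\begin{enumerate}
\item Call \Link{} for the pairs $(u_z,u_z)$ with workspace $X_1$. Let
$c^z_0$ be the first inner node of route $z$. Only the edges $u_zc^z_0$ are
kept.
\item Call \Link{} for the pairs $(c^z_0,u_z)$ with workspace $X_2$. Denote
route $z$ by $c^z_0,c^z_1,\dots,c^z_{k-1},u_z$. With the edge $u_zc^z_0$ it
forms a cycle of odd length $k+1$.
\item Call \Link{} with workspace $X_3$ for the pairs $(c^z_i,c^z_{k-i})$,
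where $0\le z<\rho$ and $1\le i<\kappa$, together with the pairs
$(c^z_\kappa,c^{z+1}_0)$, where $0\le z<\rho-1$. The pair with first node
$c^z_i$ has address $z\kappa+i-1$, and its route is called $L^z_i$.
\end{enumerate}
Let $A$ consist of all nodes $c^z_i$ and all nodes of the routes $L^z_i$.

\subsection{Phase 2}

Let $U=V\setminus(A\cup R)$, where $V$ is the set of all nodes. Let $K=4k^6$
and $N=\lfloor|U|/K\rfloor$. Choose disjoint sets $U_1,\dots,U_K\subseteq U$
of size $N$. The following steps are repeated $\log K=6h+2$ times, each time
with a fresh copy and for all $i<K$ in parallel.
\begin{enumerate}
\item Each node of $U_i$ without a successor proposes to a uniformly random
neighbor among the nodes of $U_{i+1}$ without a predecessor, if there is one.
\item Each node that receives proposals accepts the one with the smallest
identifier and becomes the successor of its sender.
\end{enumerate}
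This partitions $U$ into directed paths with at most $K$ nodes each, where
single nodes count as paths. The nodes that have a successor are enumerated,
and just enough of them drop it so that exactly $m_0-1$ paths remain. The
first nodes of the paths are numbered $1,\dots,m_0-1$, and each number is
forwarded along its path. Let $s_z$ and $e_z$ be the first and the last node
of path $z$.

\subsection{Final Phase}

Put $s_0=c^0_0$ and $e_0=c^{\rho-1}_\kappa$. Call \Link{} with workspace $R$
for the $m_0$ pairs $(e_z,s_{z+1})$, with indices modulo $m_0$. Each $u_z$
then tells the nodes $c^z_i$ and the nodes of $L^z_1,\dots,L^z_{\kappa-1}$
whether it lies on one of the resulting routes. If it does, these nodes set
their pointers according to the first of the following two paths, otherwise
according to the second. Superscripts $z$ are omitted on the right.
\begin{align*}
 A_z^-&:\quad c_0,\;c_1\overset{L_1}{\leadsto}c_{k-1},\;
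   c_{k-2}\overset{L_2}{\leadsto}c_2,\;
   c_3\overset{L_3}{\leadsto}c_{k-3},\;\dots,\;c_\kappa\\
 A_z^+&:\quad c_0,\;u_z,\;c_{k-1}\overset{L_1}{\leadsto}c_1,\;
   c_2\overset{L_2}{\leadsto}c_{k-2},\;
   c_{k-3}\overset{L_3}{\leadsto}c_3,\;\dots,\;c_\kappa
\end{align*}
Both paths traverse $L_1,\dots,L_{\kappa-1}$ in this order and in alternating
directions. The output consists of the chosen paths $A_z^\pm$, the routes
$L^z_\kappa$, the paths of Phase~2, and the routes of the final phase.

\section{Analysis of Algorithm \Alg}\label{sec:analysis}

\subsection{Pre-processing}

\begin{lemma}\label{lem:pre}
The copies are independent and each is distributed as $G(n,q)$. W.o.p.\ the
BFS tree of $G_0$ spans all nodes and has depth at most $h$.
\end{lemma}
\begin{proof}
Pairs of nodes are treated independently. A pair receives a given set
$I\ne\emptyset$ with probability
$p\gamma^{-1}q^{|I|-1}(1-q)^{\gamma-|I|}=q^{|I|}(1-q)^{\gamma-|I|}$. This
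proves the first statement.

Let $\Gamma_i$ be the set of nodes at distance $i$ from $v_0$ in $G_0$.
Suppose that $i\le h$ and $0<q|\Gamma_j|<\log^2n$ for all $j\le i$. By
\eqref{eq:par} at most $n/2$ nodes have been reached. Every other node joins
$\Gamma_{i+1}$ independently with probability at least
$\min(1,q|\Gamma_i|)/2$. Since $nq/8\ge\sqrt d$, Lemma~\ref{lem:chernoff}
gives $|\Gamma_{i+1}|\ge\min(n/8,\sqrt d\,|\Gamma_i|)$ w.o.p. Hence the first
$i$ with $q|\Gamma_i|\ge\log^2n$ is w.o.p.\ at most
$\lceil2\log n/\log d\rceil<h$. W.o.p.\ every node not yet reached has a
neighbor in this $\Gamma_i$.
\end{proof}

An enumeration therefore takes $O(h)$ rounds. The algorithm uses
$O(h+\log r)$ copies, which is fewer than $\gamma$. The input of each step is
determined by the copies and random choices used before it. We may thus
regard this input as fixed and the fresh copy as a sample of $G(n,q)$.

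\subsection{Procedure \Splice}

For $1\le a\le k$, the \emph{cell} $W_a(z)$ is the set of nodes of $W_a$
whose address lies in $P_{\lambda(a)}(z)$. In particular $W_k(z)=\{y_z\}$. A
family of \emph{ideal routes} is obtained by choosing, independently for
every request $(x,z)$ and every $a$, a uniform node $w_a\in W_a(z)$.

\begin{lemma}\label{lem:splice}
For every fixed input, \Splice{} can be coupled with a family of ideal routes
such that the following holds with probability $1-O(n^{-5})$. The procedure
succeeds in $O(k)$ rounds, its routes are the ideal routes, and at any time
each edge lies on at most nine live threads.
\end{lemma}
\begin{proof}
We analyze a modified process that never fails and ignores bandwidth. A node
with too few neighbors uses a uniformly random injection into the whole next
layer. A seeker for which no spare is left receives a fictitious spare,
defined below. We prove the following statement by induction on $j$.
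\begin{quote}
$(I_j)$ After $j$ stages the live threads are independent. A live thread with
address $z$ that starts in $W_a$ has independent nodes in the layers
$W_{a+i}$, $1\le i\le2^j$. Its node in $W_{a+i}$ is uniform among the nodes
of that layer with address in $P_{\lambda(i)}(z)$.
\end{quote}

\emph{The first edges.} Different nodes inspect disjoint sets of pairs of the
fresh copy. This is true even if $W_0$ and $W_k$ intersect, because
$W_1\cap W_{k-1}=\emptyset$. Given the number of neighbors of a node in the
next layer, these neighbors form a uniformly random set. Hence its injection
is a uniformly random injection into that layer. It maps independent uniform
numbers to independent uniform nodes. This proves $(I_0)$.

\emph{The induction step.} Assume $(I_j)$. Reveal all seekers completely. For
each spare reveal only the class of level $j+1$ that contains the address of
its last node. This determines which spare is appended to which seeker. Given
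this information the spares are still independent. Their inner nodes have the
same distribution as before, and each last node is uniform among the nodes of
its layer with address in the revealed class.

Consider a seeker with address $z$ that ends at a node with address $z'$. By
$(I_j)$ we have $z'\in P_j(z)$, so $P_l(z')=P_l(z)$ for all $l\le j$. The
appended spare therefore has independent nodes. Its $i$-th node is uniform
among the nodes of its layer with address in $P_{\lambda(i)}(z)$ if $i<2^j$,
and with address in $P_{j+1}(z)$ if $i=2^j$. A fictitious spare is an
independent sample from the same distribution. This distribution depends only
on $z$ and the layers, and not on the revealed information. Since
$\lambda(2^j+i)=\lambda(i)$ for $1\le i<2^j$, we obtain $(I_{j+1})$.

Statement $(I_h)$ says that the routes of the modified process are ideal. It
remains to show that the modifications are unlikely to be needed.

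\emph{Neighbors and congestion.} A node starts at most $k^2D=d^{1/4+o(1)}$
threads. Its expected number of neighbors in the next layer is at least
$mq=d^{1-o(1)}$, so w.o.p.\ it has enough of them. The probability that some
edge is the first edge of ten threads is at most
$n^2(k^2D/m)^{10}\le n^{2-7.5+o(1)}\le n^{-5}$. Each initial thread is part
of at most one live thread, so the bound of nine persists. Stage $j$ then
takes $O(2^j)$ rounds, for a total of $O(k)$.

\emph{Spares.} Fix a stage $j$, a multiple $a<k$ of $2^{j+1}$, and a node
$w\in W_{a+2^j}$. Let $P$ be the class of level $j$ of its address. All
seekers that end at $w$ have their address in $P$. Fix a class $Q\subseteq P$
of level $j+1$ and put $\mu=4^{\nu(a)}D|Q|/|P|$. By Lemma~\ref{lem:classes},
$\mu\ge d^{1/8}/4$.

At most $S|Q|4^{\nu(a)}D$ seekers with address in $Q$ start in $W_a$. For
$a=0$ this follows from the bound on the requests. By $(I_j)$ each of them
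ends at $w$ independently with probability $1/(S|P|)$. So the list of seekers
has expected length at most $\mu$. Node $w$ has
$4^{\nu(a+2^j)}D=4\cdot4^{\nu(a)}D$ spares, and each ends in class $Q$
independently with probability $|Q|/|P|$. So the list of spares has expected
length $4\mu$. By Lemma~\ref{lem:chernoff}, w.o.p.\ the first list is shorter
than $2\mu$ and the second is longer. A union bound over $j$, $w$ and $Q$
completes the proof.
\end{proof}

\subsection{Procedure \Link}

\begin{lemma}\label{lem:select}
The fixed routes have pairwise disjoint sets of inner nodes. If the
candidates are ideal routes, then with probability $1-O(n^{-5})$ every
address fixes a route.
\end{lemma}
\begin{proof}
A fixed route avoids those fixed earlier and those fixed in the same
iteration by smaller addresses. This proves disjointness. We show that
w.o.p.\ the following holds for $i=1,\dots,r$.
\begin{quote}
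$(J_i)$ Before iteration $i$, every class $P$ of level at most $h-1$ contains
at most $|P|/\tau_i$ active addresses.
\end{quote}
Statement $(J_1)$ is trivial. Condition on the batches before $i$ and assume
$(J_i)$. Reveal batch $i$ of the active addresses in increasing order, and
consider the moment before address $z$ is treated.

Let $1\le a<k$ and $P=P_{\lambda(a)}(z)$. The cell $W_a(z)$ has $S|P|$ nodes,
and only candidates of addresses in $P$ meet it. At most $|P|$ of its nodes
lie on fixed routes. By $(J_i)$, at most $|P|$ lie on candidates tried in
this iteration. Hence a candidate of $z$ fails to be free with probability at
most $2(k-1)/S<1/4$. The candidates of $z$ are independent, so $z$ remains
active with conditional probability at most $4^{-\tau_i}$.

The number of addresses in a class $P$ that remain active is thus dominated
by a binomial variable with parameters $|P|$ and $4^{-\tau_i}$. For $i<r$ its
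mean is at most $|P|/(2\tau_{i+1})$. It exceeds $|P|/\tau_{i+1}$ with
probability at most $\exp(-|P|/(6\tau))$. Since $|P|\ge d^{1/11}$ by
Lemma~\ref{lem:classes}, $(J_{i+1})$ holds w.o.p. Finally, given $(J_r)$,
some address is active after iteration $r$ with probability at most
$m4^{-\tau}\le n^{-5}$.
\end{proof}

\begin{lemma}\label{lem:link}
For every fixed input, with probability $1-O(n^{-4})$ Procedure \Link{} joins
all pairs by routes of length $k$ whose inner nodes are distinct and lie in
$W$. It takes $O(k^2+k\log\log^* n)$ rounds.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:splice} and~\ref{lem:select} it suffices to check the
implementation of the selection rule. Suppose that $k\ge r$. In an iteration
the tried candidates are marked, their inner nodes report any conflict, and
the fixed routes are marked. Each edge lies on at most nine candidates, so
this takes $O(k)$ rounds. The total is $O(kr)=O(k^2)$.

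Now let $k<r$. The \emph{status} of an address is either ``active'' or the
number of its fixed candidate. The status of $z$ after iteration $i$ is
determined by its record and by the status of $z$ and of its neighbors in the
conflict graph after iteration $i-1$. By induction, the final status of $z$
is determined by the records within distance $r$. The records at distance
less than $2^s$ name all addresses at distance at most $2^s$. After
repetition $s$ of step~2, node $x_z$ knows all records at distance less than
$2^{s+1}$. So in step~3 it has the information it needs.

It remains to bound the number of requests. For ideal routes, the number of
candidates through a node of $W$ is binomial with mean $t/S=O(\log n)$.
W.o.p.\ it is at most $\log^2n$. Then a node of $W$ sends at most $\log^4n$
tuples, and a record has at most $tk\log^2n\le\log^4n$ tuples. In particular
the conflict graph has maximum degree at most $\log^4n$. As $2^s\le r$, each
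node sends and receives $(\log n)^{O(r)}$ tuples. From $k<r$ we get
$\log d\ge8\log n/\log r$. Since $r=O(\log^* n)$, it follows that
$(\log n)^{O(r)}=d^{o(1)}\le D$. Hence Lemma~\ref{lem:splice} applies to each
of the $O(\log r)$ calls. Each delivers its tuples in $O(k)$ rounds and fails
with probability $O(n^{-5})$.
\end{proof}

\subsection{Phase 1}

\begin{lemma}\label{lem:absorb}
Suppose that Phase~1 succeeds, and let $R'\subseteq R$. Take $A_z^+$ if
$u_z\in R'$ and $A_z^-$ otherwise. Together with the routes $L^z_\kappa$,
these paths form a path from $s_0$ to $e_0$ with node set $A\cup R'$.
\end{lemma}
\begin{proof}
Fix $z$. Between $L_i$ and $L_{i+1}$, where $i<\kappa-1$, both sequences
$A_z^\pm$ use one of the edges $c_ic_{i+1}$ and $c_{k-i}c_{k-i-1}$. They
leave $L_{\kappa-1}$ at $c_{\kappa-1}$ or $c_{\kappa+1}$, and both of these
nodes are adjacent to $c_\kappa$. The initial edges $c_0c_1$, $c_0u_z$ and
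$u_zc_{k-1}$ lie on the cycle of step~2. So both sequences are paths from
$c_0$ to $c_\kappa$ through all $c_i$ and all nodes of
$L_1,\dots,L_{\kappa-1}$, and only $A_z^+$ contains $u_z$. The sets
$R,X_1,X_2,X_3$ are disjoint, and the routes of one call have no common inner
node. Hence the paths for different $z$ are disjoint, and the routes
$L^z_\kappa$ join them into one path.
\end{proof}

\subsection{Phase 2}

\begin{lemma}\label{lem:cover}
W.o.p.\ Phase~2 partitions $U$ into exactly $m_0-1$ paths. It takes $O(k^6)$
rounds.
\end{lemma}
\begin{proof}
Fix $i<K$ and a repetition. Let $f$ be the number of nodes of $U_i$ without a
successor. This is also the number of nodes of $U_{i+1}$ without a
predecessor. Suppose that $f>N/K$. As $|U|\ge3n/4$, we have $fq=d^{1-o(1)}$
by \eqref{eq:par}. So w.o.p.\ all $f$ nodes make a proposal. Given this, the
recipients are independent and uniform among the $f$ available nodes. The
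expected number of distinct recipients is at least $(1-1/e)f$, and one
proposal changes this number by at most one. By Lemma~\ref{lem:mcd} it is
w.o.p.\ at least $f/2$.

Hence $f\le N/K$ after $\log K$ repetitions. The number of paths is $|U|$
minus the number of chosen edges, which is at most
\[
 KN+K-(K-1)(N-N/K)\le2N+K\le\frac n{2k^6}+K\le m_0-1 .
\]
Dropping an edge increases the number of paths by one, and $|U|\ge m_0-1$. So
exactly $m_0-1$ paths can be obtained. Forwarding the numbers takes $O(K)$
rounds, and all other steps take $O(h)$ rounds.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Assume first that $n$ and $p$ are known. \Link{} is called four times. By
Lemmas~\ref{lem:pre}, \ref{lem:link} and~\ref{lem:cover}, all steps succeed
with probability $1-O(n^{-4})$. Let $R'$ be the set of nodes of $R$ that are
missed by the routes of the final phase. Lemma~\ref{lem:absorb} gives a path
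from $s_0$ to $e_0$ with node set $A\cup R'$. The paths of Phase~2 partition
$U$. The final routes join these $m_0$ paths in cyclic order, and their inner
nodes partition $R\setminus R'$. So the output is a Hamiltonian cycle.

Setting the pointers takes $O(k)$ rounds, so the total number of rounds is
\begin{equation}\label{eq:time}
 O(k^6+k\log\log^* n),\qquad\text{where } k\le2^{1+8\log n/\log d}.
\end{equation}
For each incident link a node stores the set $I$, the current role of the
neighbor, and data on at most nine threads. Apart from this it stores $O(D)$
words, and w.o.p.\ its degree exceeds $D$. This gives the storage bound.

Now let $n$ and $p$ be unknown. Node $v_0$ counts the nodes and the number
$M$ of edges along a BFS tree of the network. It broadcasts both numbers and
a starting time. The network contains a copy of $G(n,q)$, so by
Lemma~\ref{lem:pre} this takes w.o.p.\ $O(h)$ rounds. The nodes then run the
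algorithm with $\hat p=M/\binom n2$ in place of $p$. W.o.p.\ $\hat p\ge p/2$,
and all our estimates hold uniformly for densities of at least $p/2$.

Fix such a value of $M$. Conditioned on having $M$ edges, $G(n,p)$ and
$G(n,\hat p)$ have the same distribution. Since $M$ is the most likely number
of edges of $G(n,\hat p)$, it occurs there with probability at least
$n^{-2}$. So the conditional failure probability is at most
$n^2\cdot O(n^{-4})=O(n^{-2})$.

Finally, $\log d\ge(1-o(1))\log(np)$, so \eqref{eq:time} gives the stated
bound. If $np\ge n^{\varepsilon}$, then $k=O(1)$. If
$np\ge n^{50/\log\log n}$, then $k^6\le(\log n)^{0.96+o(1)}$. \qed

\section{Proof of Theorem~\ref{thm:dense}}

As in Section~\ref{sec:proof}, it suffices to achieve failure probability
$O(n^{-4})$ when $n$ and $p$ are known. Run the pre-processing with
$\gamma=4$ and $q=p/4$. The proof of Lemma~\ref{lem:pre} is unchanged, and
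the tree has constant depth. Let $s=\lfloor\sqrt n/10\rfloor$, so that
$sq\ge(C/50)\log n$. Split the nodes into cyclically numbered blocks $B_i$
with $s\le|B_i|\le2s$. Let $\ell_i$ be the first node of $B_i$.
\begin{enumerate}
\item For each $i$, each $G_1$-neighbor $w\notin B_i$ of $\ell_i$ picks a
uniformly random $G_2$-neighbor $u\in B_i$, if it has one. It offers $u$ the
\emph{channel} $u,w,\ell_i$.
\item Each $u\in B_i$ reports to $\ell_i$ its $G_3$-edges into
$B_i\cup\{\ell_{i+1}\}$, using one channel per edge.
\item Node $\ell_i$ finds a path in $G_3$ from $\ell_i$ to $\ell_{i+1}$ whose
set of inner nodes is $B_i\setminus\{\ell_i\}$. Through the channels it tells
each node of $B_i$ its successor, and each node notifies its successor.
\end{enumerate}
These paths form a Hamiltonian cycle. In each direction, a link is the first
link of at most one channel and the second link of at most one channel. So
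the steps take $O(1)$ rounds and require $O(1)$ words per link.

A node $u\in B_i$ has in expectation at most $2sq$ edges to report. Each
$w\notin B_i$ offers it a channel independently with probability
$q(1-(1-q)^{|B_i|})/|B_i|\ge q/(4s)$. Its expected number of channels is
therefore at least $(n-2s)q/(4s)\ge24sq$. For large $C$,
Lemma~\ref{lem:chernoff} shows that with probability $1-O(n^{-5})$ it has at
most $4sq$ edges and at least $12sq$ channels.

It remains to show that the path of step~3 exists. Since
$1-(1-q/2)^2\le q$, we may assume that $G_3$ contains the underlying graph of
a random digraph with arc probability $q/2$. Restrict this digraph to
$B_i\cup\{\ell_{i+1}\}$. Merge $\ell_i$ and $\ell_{i+1}$ into one node, which
keeps the arcs from $\ell_i$ to the other nodes and the arcs from the other
nodes to $\ell_{i+1}$. The result is a random digraph on $|B_i|$ nodes with
arc probability $q/2$, and each of its Hamiltonian cycles yields the required
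path. For large $C$, Lemma~\ref{lem:av} with $\alpha=10$ shows that such a
cycle exists with probability $1-O(n^{-5})$. A union bound over all nodes and
blocks completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Let $0\le T\le\log n/(3\log(np))-2$ be the number of rounds. Then
$np\le n^{1/6}$, so $p\le1/2$. By fixing the random bits we may assume that
the algorithm is deterministic. Let $\delta$ be its success probability.
Obtain $G'$ from $G=G(n,p)$ by resampling each pair independently with
probability $\eta=(\log n)/n$. Given the set of resampled pairs and the state
of all other pairs, $G$ and $G'$ are independent and identically distributed.
By Jensen's inequality, the algorithm succeeds on both with probability at
least $\delta^2$. In that case denote the two cycles by $H$ and $H'$.

Let $F=G\cup G'$, and call an edge \emph{red} if it lies in exactly one of
the two graphs. A pair is an edge of $F$ with probability at most $2p$, and
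it is red with probability at most $2p\eta$. Call a connected subgraph of $F$
with $s\le2T+4$ nodes \emph{bad} if it is a tree with at least two red edges,
or if it has exactly one cycle and at least one red edge. On $s$ given nodes
there are $s^{s-2}$ trees and at most $s^s$ connected graphs with one cycle.
The expected number of bad subgraphs is therefore at most
\[
 \sum_{s\le2T+4}\binom ns s^s\Big((2p)^{s-1}\eta^2+s(2p)^s\eta\Big)
 \le\sum_{s\le2T+4}(2enp)^s\Big(\frac{\eta^2}{2p}+s\eta\Big)
 \le n^{-1/3+o(1)} .
\]

Suppose that there is no bad subgraph. For a red edge $g$, let $N_g$ be the
set of nodes within distance $T$ of $g$ in $F$. Two such sets neither
intersect nor are joined by an edge. Otherwise the two red edges and a
shortest path between them would form a bad tree. Each $N_g$ induces a tree.
Otherwise some edge would lie outside a BFS tree grown from $g$, and together
with $g$ and the tree paths from its ends to $g$ it would form a bad
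subgraph. So the union of the sets $N_g$ induces a forest.

A node outside this union sees the same in $G$ and $G'$ during $T$ rounds,
and hence has the same output. Thus the symmetric difference of $H$ and $H'$
lies in the forest. All its degrees are even, so it is empty and
$H\subseteq G'$. But given $G$, each edge of $H$ is missing from $G'$
independently with probability $\eta(1-p)\ge\eta/2$. Consequently
\[
 \delta^2\le n^{-1/3+o(1)}+(1-\eta/2)^n=o(1).
\]
This proves the theorem. \qed

\section{Conclusion}

In random graphs of polynomial degree a Hamiltonian cycle can be found
w.h.p.\ in $O(\log\log^* n)$ rounds, and $O(\log n)$ rounds suffice down to
degree $n^{50/\log\log n}$. For polynomial degree, the selection rule is the
only part of \Alg{} that takes more than constant time. It is open whether
constant time is possible for every fixed $\varepsilon>0$ and
$np\ge n^{\varepsilon}$. For polylogarithmic degree, the gap between the
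lower bound $\Omega(\log n/\log\log n)$ and the upper bound of \cite{GL} also
remains.

\appendix

\section{Technical Lemmas}

\begin{lemma}\label{lem:classes}
Let $m$ be admissible and let $P$ be a class of level $j\le h-1$. Then
$|P|\ge d^{1/11}$, and every class $Q\subseteq P$ of level $j+1$ satisfies
$|Q|/|P|\ge1/(4d^{1/8})$.
\end{lemma}
\begin{proof}
From $n/(2k^6)\le m\le n$ and the bounds on $h$ we get
$d^{1/9}/128\le m^{1/h}\le d^{1/8}$. Hence $b\le2d^{1/8}$. As $h=d^{o(1)}$,
\[
 b^{h-1}\le m^{1-1/h}(1+m^{-1/h})^h\le2m^{1-1/h}.
\]
So $|P|\ge\lfloor m/b^{h-1}\rfloor\ge\lfloor m^{1/h}/2\rfloor\ge d^{1/11}$.
The nonempty set $Q$ consists of every $b$-th element of $P$. Thus
$|Q|\ge\max(1,\lfloor|P|/b\rfloor)\ge|P|/(2b)$.
\end{proof}

\begin{lemma}\label{lem:memory}
The algorithms of Theorems~\ref{thm:main} and~\ref{thm:dense} have
non-uniform variants in which each node keeps only $O(\log n)$ bits between
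rounds. The bounds on rounds, message size and success probability are
unchanged. Here a node may apply an arbitrary function to its state and to
the messages it has just received.
\end{lemma}
\begin{proof}
We first reduce the randomness by Newman's argument \cite{Newman}. A
\emph{tape} specifies the random bits for every possible identifier. For
given $n$ there are $2^{O(n^2)}$ inputs, counting edges, identifiers and the
choice of $v_0$. Sample $n^{10}$ tapes. For a fixed input, the fraction of
successful tapes is more than $n^{-3}$ below the success probability with
probability at most $\exp(-2n^4)$, by Lemma~\ref{lem:mcd}. So some list of
tapes has this accuracy for all inputs, and we build it into the algorithm.
After counting the nodes, $v_0$ draws an index into the list, keeps it in its
memory, and broadcasts it. Everything else is now deterministic.

Let $\theta_i(v)$ be the data of node $v$ in round $i$, including the
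messages it sends in that round. It consists of $O(1)$ words per link. It is
a function of $\theta_{i-1}(v)$ and of the messages sent to $v$ in round
$i-1$. The variant keeps these data in transit. We maintain that $v$ can
compute $\theta_i(v)$ in both of the rounds $2i$ and $2i+1$. For $i=0$ this
needs only its identifier and its ports.

In each of these two rounds $v$ spreads $\theta_i(v)$ over its links. The
neighbors return the parts immediately, so $v$ receives $\theta_i(v)$ in
rounds $2i+2$ and $2i+3$. Moreover, $v$ sends the messages of the simulated
round $i$ in rounds $2i+1$ and $2i+2$, in both of which it has
$\theta_i(v)$. These messages also arrive in rounds $2i+2$ and $2i+3$. So
every node can compute $\theta_{i+1}$ in both of these rounds. Between rounds
a node keeps only its identifier, a round counter, its output, and in the
case of $v_0$ the index.
\end{proof}

\section{Well Known Results}

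\begin{lemma}[Chernoff bounds]\label{lem:chernoff}
Let $X$ be a sum of independent Bernoulli variables. If $E[X]\le\mu$, then
$\Pr[X\ge2\mu]\le e^{-\mu/3}$. If $E[X]\ge\mu$, then
$\Pr[X\le\mu/2]\le e^{-\mu/8}$.
\end{lemma}

\begin{lemma}[McDiarmid's inequality]\label{lem:mcd}
Let $X$ be a function of $f$ independent variables such that changing one
variable changes $X$ by at most one. Then
$\Pr[X\le E[X]-a]\le e^{-2a^2/f}$ for all $a>0$.
\end{lemma}

\begin{lemma}[Angluin and Valiant \cite{AV}]\label{lem:av}
For every $\alpha>0$ there is a constant $c$ with the following property. A
digraph on $s$ nodes whose arcs are present independently with a common
probability of at least $c\log s/s$ has a directed Hamiltonian cycle with
probability $1-O(s^{-\alpha})$.
\end{lemma}

\end{document}
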